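# Signs and Zeros of the Inverse Covariance in Pairwise Exponential Markov Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

A fast way to learn a graph from heterogeneous data is to treat the node potentials as jointly Gaussian and invert their covariance matrix. We study what this *Gaussianization* recovers on arbitrary graphs. Our main result is a correlation inequality for the inverse. In every attractive model with centered super-Gaussian nodes, the inverse covariance is an M-matrix, and each of its edges is at least as strong as the true one. No restriction is placed on the graph or the coupling strength. We then classify the structural zeros of the inverse for general node families. A non-edge within a connected component gives a zero for all parameters exactly when an endpoint is Gaussian or a categorical node separates the endpoints. This refutes the published sparsistency theorem for the group graphical lasso and identifies the correct condition. Finally, we show that changing the response in each regression restores sparsistency on every graph, for all edges with an endpoint whose family has identifiable mixtures. The corrected estimator uses only second-order statistics, $n=O(\log p)$ samples, and $O(np^2)$ operations.

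## 1 Introduction

Graphical models often have to combine counts, categories, and continuous measurements. Park, Hallac, Boyd, and Leskovec [18] introduced the pairwise exponential Markov random field (PE-MRF) for this purpose. They replace its intractable likelihood by a log-determinant surrogate. The resulting *group graphical lasso* fits a Gaussian model to the vector of node potentials.

The value of this approach rests on a question about the population: how is the inverse covariance $K$ of the potentials related to the true interaction matrix $J$? For Gaussian data, $K=-J$ off the diagonal. For other data, each entry of $K$ depends on the whole model. Classical correlation inequalities control covariances, but their signs do not pass through a matrix inverse.

In this paper, we prove that $K\le -J$ off the diagonal for a broad class of non-Gaussian attractive models. The proof writes the covariance as a sum over self-attracting walks and inverts this sum by a renewal decomposition with nonnegative weights. We then determine exactly which entries of $K$ vanish identically. The answer shows how the estimator should be modified.

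**Summary of Contributions.**

- For attractive super-Gaussian models, Gaussianization never weakens an edge and never produces a repulsive one (Theorem 3.1).
- We classify the structural zeros of $K$ on every graph (Theorem 3.6 and Corollary 3.7).
- We give a least-squares estimator that needs neither incoherence nor singleton separators (Theorem 5.2).

The first result does not cover light-tailed nodes such as Ising spins. The third does not cover edges between two categorical nodes.

### 1.1 Related Work on Inverse Covariances

**Generalized Covariance Matrices.** Loh and Wainwright [15] proved that separators create zeros in inverse covariances of indicator functions. The sufficiency of a categorical separator below is their argument. Theorem 5.2 of [18] extends the conclusion to all PE-MRFs with singleton separators. We show that this extension fails on a path with three nodes. Morrison, Baptista, and Basor [17] study approximate preservation of structure under coordinatewise transformations of Gaussian vectors.

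**Total Positivity.** A Gaussian density is totally positive exactly when its precision is an M-matrix, meaning a positive definite matrix with nonpositive off-diagonal entries [9]. This underlies sign-constrained estimation [21]. Binary models are studied in [13]. Outside the Gaussian family, total positivity alone does not give this sign pattern (Section 6).

**Tools for the Main Proof.** We use the random-walk representation of Brydges, Fröhlich, and Spencer [2], positive association of absolute values (see also [12]), and the induction behind Kaluza's theorem on reciprocal power series [7]. To our knowledge, the resulting inequality for $K$ is new.

**Estimation from Moments.** Reducing data to sufficient statistics can make estimation intractable [16]. For Ising models, moments of order proportional to the interaction width suffice [5]. For smooth densities, score matching gives linear estimating equations [4, 14, 22]. Our estimator extends a special case of those equations to counts and to nonsmooth densities.

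## 2 Problem Setup

### 2.1 Pairwise Exponential Markov Random Fields

Let $G$ be a graph on $p$ nodes. Node $r$ has a base probability measure $\nu_r$ and a potential $B_r(X_r)\in\mathbf R^{m_r}$. Write $b(X)\in\mathbf R^d$ for the stacked potentials. The model is

$$P(dx)\propto \exp\Big\{\theta^Tb(x)+\tfrac12 b(x)^TJb(x)\Big\}\prod_{r=1}^p\nu_r(dx_r).\tag{1}$$

Here $J$ is symmetric, and its block $J_{st}$ is zero unless $st$ is an edge. In the notation of [18], $J_{st}=2\Theta_{st}$, and the self-interactions are absorbed into $\nu_r$.

We assume that $1$ and the coordinates of $B_r$ are linearly independent under $\nu_r$. We also assume that $\psi_r(\eta)=\log\int e^{\eta^TB_r}d\nu_r$ is finite near zero, and we let $\Omega_r$ be the interior of its domain. Put $P_{r,\eta}=e^{\eta^TB_r-\psi_r(\eta)}\nu_r$, with expectation $\mathbf E_{r,\eta}$. Given the other nodes, $X_r$ has law $P_{r,\eta_r(X)}$, where

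$$\eta_r(X)=\theta_r+\sum_{t\ne r}J_{rt}B_t(X_t).\tag{2}$$

Define

$$\Sigma=\mathbf{Cov}[b(X)],\qquad K=\Sigma^{-1}.$$

The matrix $K$ is the population target of the group graphical lasso, apart from a diagonal shift of $\Sigma$ that [18] applies at discrete nodes. We return to that shift in Section 6.

### 2.2 Examples of Node Families

**Gaussian Nodes.** A node is *Gaussian* if $B_r$ is normally distributed under $\nu_r$. This includes lognormal variables with $B_r=\log X_r$.

**Categorical Nodes.** A node is *categorical* if $B_r$ takes exactly $m_r+1$ values. Equivalently, every function of $B_r$ is affine in $B_r$.

**Super-Gaussian Nodes.** A node is *super-Gaussian* if $B_r$ has a density $f_r(|z|^2/2)$ on $\mathbf R^{m_r}$, with $f_r$ positive, continuous, and log-convex on $[0,\infty)$. The terminology follows [19]. Examples are an isotropic Gaussian factor multiplied by a Laplace, Student, or logistic density, or by any bounded Gaussian scale mixture. Different nodes may have different families and dimensions.

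## 3 Learning the Structure: The Gaussianized Precision Matrix

### 3.1 Signs

**Theorem 3.1** *Suppose that every node is super-Gaussian, $\theta=0$, and $J\ge0$ entrywise. If (1) is a distribution with finite second moments, then*

$$K_{ij}\le -J_{ij}\qquad\text{for all coordinates } i\ne j.$$

Changing the signs of coordinates extends the theorem to balanced sign patterns. In particular, it covers scalar models on trees with arbitrary signs.

**Notation.** The vector $z=b(X)$ has density proportional to

$$e^{z^TJz/2}F(s(z)),\qquad s(z)_i=z_i^2/2,\qquad F(s)=\prod_r f_r\Big(\sum_{i\in r}s_i\Big).\tag{3}$$

For a coordinate $i$ of node $r$, set $\lambda_i=-\lim_{s\to\infty}s^{-1}\log f_r(s)$, and let $\Lambda=\mathbf{diag}(\lambda)$. For each $\lambda'>\lambda_i$, we have $f_r(s)\ge ce^{-\lambda's}$ for some $c>0$. Integrability therefore forces $\lambda$ to be finite and $\Lambda-J\succeq0$. By multiplying (3) by $e^{-\epsilon|z|^2/2}$ and letting $\epsilon\downarrow0$, it suffices to treat $\Lambda-J\succ0$.

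Let $\mathcal C$ be the class of positive continuous functions $H$ on $[0,\infty)^d$ such that, for every $u\ge0$,

$$\frac{H(t+u)}{H(t)}\ \text{ is nondecreasing in $t$ and is at most } e^{-\lambda^Tu}.\tag{4}$$

Log-convexity of the $f_r$ gives $F\in\mathcal C$.

From here on we use only three facts: $F\in\mathcal C$, $J\ge0$, and $\Lambda-J\succ0$. In particular, we allow $J$ to have a positive diagonal, which is needed in the last step. Define commuting operators $I_i$ and a shifted partition function by

$$I_iH(t)=\int_0^\infty H(t+\tau e_i)\,d\tau,\qquad Z(t)=\int e^{z^TJz/2}F(s(z)+t)\,dz.$$

**Lemma 3.2** *If $H\in\mathcal C$, then $I_iH\in\mathcal C$. Moreover, for all $i,j$,*

$$\frac{I_iI_jH(0)}{I_jH(0)}\ge\frac{I_iH(0)}{H(0)}.$$

*Proof.* Positivity, continuity, and the upper bound in (4) pass through the integral. Let $\pi_t$ be the law on $[0,\infty)$ with density proportional to $H(t+\tau e_i)$. Then

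$$\frac{I_iH(t+u)}{I_iH(t)}=\int\frac{H(t+\tau e_i+u)}{H(t+\tau e_i)}\,\pi_t(d\tau).$$

The integrand is nondecreasing in both $t$ and $\tau$. For $v\ge0$, the density $d\pi_{t+v}/d\pi_t$ is nondecreasing in $\tau$, so $\pi_{t+v}$ stochastically dominates $\pi_t$. The ratio is therefore nondecreasing in $t$.

By (4), the function $I_iH/H$ is nondecreasing. Hence

$$I_iH(\tau e_j)\ge \frac{I_iH(0)}{H(0)}H(\tau e_j).$$

Integrating over $\tau$ gives the second claim. ∎

The next lemma uses two classical inequalities.

- **Griffiths' inequalities** [3, 10]. In a zero-field Ising model with nonnegative couplings, every product of spins has nonnegative mean, and any two such products have nonnegative covariance.
- **The FKG inequality** [8]. Under a log-supermodular density on a product of intervals, bounded nondecreasing functions have nonnegative covariance.

**Lemma 3.3** *The function $Z$ belongs to $\mathcal C$.*

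*Proof.* Only the monotonicity in (4) needs an argument. Let $P_t$ be the law with normalizing constant $Z(t)$. Under $P_t$, the vector $\rho=(|z_i|)_i$ has density proportional to $F(s(\rho)+t)Y(\rho)$, where

$$Y(\rho)=\sum_{\sigma\in\{\pm1\}^d}\exp\Big\{\tfrac12\sum_{k,l}J_{kl}\rho_k\rho_l\sigma_k\sigma_l\Big\}.$$

The first factor is log-supermodular by (4). For $i\ne j$, Griffiths' inequalities give

$$\partial_i\partial_j\log Y=J_{ij}\langle\sigma_i\sigma_j\rangle+\sum_{k,l}J_{ik}J_{jl}\rho_k\rho_l\,\mathbf{Cov}(\sigma_i\sigma_k,\sigma_j\sigma_l)\ge0.$$

So FKG applies to $\rho$. Now

$$\frac{Z(t+u)}{Z(t)}=\mathbf E_t\left[\frac{F(s(\rho)+t+u)}{F(s(\rho)+t)}\right],$$

and the integrand is bounded and nondecreasing in $t$ and $\rho$. For $v\ge0$, the density $dP_{t+v}/dP_t$ is also bounded and nondecreasing in $\rho$. By FKG, replacing $t$ by $t+v$ cannot decrease the expectation. ∎

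For a word $\omega=(\omega_0,\dots,\omega_n)$ in the coordinates, put

$$J^\omega=\prod_{l=0}^{n-1}J_{\omega_l\omega_{l+1}},\qquad W(\omega)=\frac{I_{\omega_0}\cdots I_{\omega_n}Z(0)}{Z(0)},\qquad W(\emptyset)=1.$$

We write $\omega:i\to k$ when $\omega_0=i$ and $\omega_n=k$, allowing $n=0$. The following is the representation of [2].

**Lemma 3.4** *We have $\Sigma_{ik}=\sum_{\omega:i\to k}J^\omega W(\omega)$.*

*Proof.* Let $M_{ik}(t)=\int z_iz_k\,e^{z^TJz/2}F(s(z)+t)\,dz$. Since

$$z_iF(s(z)+t)=-\partial_{z_i}\big[I_iF(s(z)+t)\big],$$

integration by parts gives

$$M_{ik}=\delta_{ik}\,I_iZ+\sum_jJ_{ij}\,I_iM_{jk}.$$

The boundary terms vanish because $F(s)\le F(0)e^{-\lambda^Ts}$ and $\Lambda-J\succ0$.

Iterate this identity $N$ times. Since $|M_{jk}(t)|\le Ce^{-\lambda^Tt}$, the remainder at $t=0$ is at most $C\sum_j[(\Lambda^{-1}J)^N]_{ij}$. By Perron–Frobenius, the spectral radius of $\Lambda^{-1}J$ is the largest eigenvalue of $\Lambda^{-1/2}J\Lambda^{-1/2}$, which is below one. Thus the remainder tends to zero. Finally, $z$ has mean zero by symmetry, so $\Sigma=M(0)/Z(0)$. ∎

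*Proof of Theorem 3.1.* Define $q_i(\omega)=W(\omega i)/W(\omega)$. By Lemmas 3.2 and 3.3, inserting letters into $\omega$ can only increase $q_i(\omega)$.

Write $\omega_{j:l}$ for a subword, which is empty when $j>l$. Define weights $R$ on nonempty words recursively by

$$W(\omega_{0:n})=\sum_{j=0}^nR(\omega_{0:j})\,W(\omega_{j+1:n}).\tag{5}$$

We claim that $R\ge0$. For a one-letter word, $R=W>0$. For $n\ge1$, multiply (5) for $\omega_{0:n-1}$ by $q_{\omega_n}(\omega_{0:n-1})$ and compare with (5) for $\omega_{0:n}$. This gives

$$R(\omega_{0:n})=\sum_{j=0}^{n-1}R(\omega_{0:j})\,W(\omega_{j+1:n-1})\Big[q_{\omega_n}(\omega_{0:n-1})-q_{\omega_n}(\omega_{j+1:n-1})\Big].$$

Each bracket is nonnegative, so the claim follows by induction. Equation (5) then also gives $R\le W$.

Consequently, the matrix $\mathbf R_{ik}=\sum_{\omega:i\to k}J^\omega R(\omega)$ is finite and entrywise nonnegative. Multiply (5) by $J^\omega$ and sum over words. Lemma 3.4 yields $\Sigma=\mathbf R+\mathbf RJ\Sigma$. Multiplying on the right by $K$, we obtain

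$$(K+J)^{-1}=\mathbf R\ge0\quad\text{entrywise}.\tag{6}$$

Now fix $c>0$. Replace $J$ by $J+cI$, $F(s)$ by $F(s)e^{-c\sum_i s_i}$, and $\Lambda$ by $\Lambda+cI$. The distribution (3) is unchanged, and our three standing facts still hold. So (6) shows that

$$(K+J+cI)^{-1}=c^{-1}I-c^{-2}(K+J)+O(c^{-3})$$

is entrywise nonnegative for every $c>0$. Letting $c\to\infty$ gives $K_{ij}+J_{ij}\le0$ for $i\ne j$. ∎

The proof never uses the product form of $F$. It therefore allows interactions of any order among the squared coordinates, provided $F\in\mathcal C$ and $\Lambda-J\succ0$.

**Corollary 3.5** *In the setting of Theorem 3.1, suppose that $\max_{i,j}|\hat K_{ij}-K_{ij}|\le\alpha/4$. The pairs $i<j$ with $\hat K_{ij}\le-3\alpha/4$ include every pair with $J_{ij}\ge\alpha$, and there are at most $\mathbf{Tr}(K)/\alpha$ of them.*

*Proof.* The inclusion follows from the theorem. Each selected pair has $K_{ij}\le-\alpha/2$. The sign pattern and $\mathbf 1^TK\mathbf 1\ge0$ give $\sum_{i<j}|K_{ij}|\le\mathbf{Tr}(K)/2$. ∎

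### 3.2 Zeros

We now allow all the node families of Section 2.1, with interactions of either sign. Let $\mathcal D$ be the convex set of parameters $(\theta,J)$, with $J$ supported on $G$, for which (1) is normalizable. We assume that $\mathcal D$ has nonempty interior. This permits one-sided constraints, such as those of Poisson models.

Let $g(X_a)$ be bounded in absolute value by a polynomial in $|B_a|$. Regress $g(X_a)$ on $1$ and $(B_t)_{t\ne a}$ by population least squares. Write $\beta_b(g)$ for the coefficient vector of $B_b$.

**Theorem 3.6** *Let $a,b$ be distinct nonadjacent nodes in one component of $G$. Then $\beta_b(g)=0$ throughout the interior of $\mathcal D$ if any of the following holds:*

1. *The map $\eta\mapsto\mathbf E_{a,\eta}g$ is affine on $\Omega_a$.*
2. *Node $b$ is Gaussian.*
3. *A single categorical node separates $a$ from $b$.*

*If none holds, then $\beta_b(g)\ne0$ for almost every parameter in $\mathcal D$.*

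*Proof of sufficiency.* In case 1, equation (2) shows that $\mathbf E[g\mid X_{\setminus a}]$ is affine in the potentials of the neighbors of $a$.

In case 2, the vector $\xi=B_b-\mathbf E[B_b\mid X_{\setminus b}]$ lies in the span of the regressors. It is orthogonal to $g$ and to every regressor outside node $b$. The normal equations give $\mathbf{Cov}(\xi)\beta_b(g)=0$, and $\mathbf{Cov}(\xi)$ is nonsingular.

In case 3, let $c$ be the separator. Regress $g$ only on $1$, $B_c$, and the other potentials in the component of $a$ in $G-c$. The residual has mean zero given $B_c$, because every function of $B_c$ is affine. By conditional independence, it is orthogonal to all remaining potentials.

*Proof of necessity.* Suppose that all three conditions fail. We exhibit a nonzero Taylor coefficient of a partial covariance.

**Step 1: Choosing a subgraph.** List the nodes separating $a$ from $b$ in order, and add the endpoints to obtain $a=c_0,c_1,\dots,c_k=b$. Each consecutive pair lies in its own block of $G$. That block is either a bridge or contains a cycle through the pair. Treat a bridge as a cycle made of two parallel edges. We obtain a chain $\Gamma$ of $k$ cycles meeting only at the separators.

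**Step 2: Choosing directions.** After small tilts of $\nu_a$ and $\nu_b$, we choose centered, unit-variance functions $y_r=v_r^T(B_r-\mathbf EB_r)$. Expectations in this step use the tilted base measures.

Since condition 1 fails, analyticity lets us make a second directional derivative of $\mathbf E_{a,\eta}g$ nonzero. Centering $g$, this says $\mathbf E[gy_a^2]\ne0$. Since $\psi_b$ is not quadratic, we can also arrange $\mathbf E[y_b^3]\ne0$.

At each separator $c$, choose $y_c$ so that $y_c^2\notin\operatorname{span}(1,B_c)$. If this were impossible, polarization would make that span a finite-dimensional algebra. Each coordinate of $B_c$ would then satisfy a polynomial equation, and the algebra would contain all functions on the finite range of $B_c$. Thus $c$ would be categorical. Let $h_c$ be the residual of $y_c^2$ on $(1,B_c)$, and put

$$\zeta_c=\mathbf E[h_c^2]=\mathbf E[h_cy_c^2]>0.$$

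At the other nodes, choose $y_r$ arbitrarily.

Let $\Delta$ be the partial covariance of $g$ and $y_b$ given the potentials outside $\{a,b\}$. If $\beta_b(g)=0$, then $\Delta=0$. The function $\Delta$ is analytic in the interior of $\mathcal D$, so it suffices to show that it is not identically zero there.

Take a full-dimensional simplex with one vertex at our product measure and the others in the interior of $\mathcal D$. On this simplex, the unnormalized density is bounded by the sum of the vertex densities, each of which has all moments. So $\Delta$ is smooth up to the product measure, with derivatives obtained by differentiating under the integral. If $\Delta$ vanished identically, its formal Taylor series there would vanish.

Into that series, substitute the perturbation $\exp\{\sum_{e=rs\in\Gamma}t_ey_ry_s\}$, and work modulo every $t_e^2$. The unnormalized density becomes

$$1+N=\prod_{e=rs\in\Gamma}(1+t_ey_ry_s).$$

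Nodes outside $\Gamma$ are independent of it and can be dropped. We compute the coefficient of $\prod_e t_e$, which we call the top coefficient.

**Step 3: Splitting at a separator.** Let $c$ be a separator, with edges $e,e'$ on its left and $f,f'$ on its right. For a function $U$ of nodes strictly to the left, $\mathbf E[U\mid X_c]$ is a ratio of expressions of the form

$$A_0+(t_eA_1+t_{e'}A_2)y_c+t_et_{e'}A_3y_c^2.$$

The ratio has this form too. Let $\ell(U)$ be its coefficient of $y_c^2$, which is a multiple of $t_et_{e'}$. Define $\ell'(V)$ in the same way on the right.

By conditional independence, the partial covariance of $U$ and $V$ given $B_c$ is $\zeta_c\ell(U)\ell'(V)$. Here we may use the base law of $X_c$, since every correction to it contains one of the four variables already present in $\ell(U)\ell'(V)$.

Any product of two such cross-covariances is zero. Hence the Schur complement that eliminates the remaining potentials is linear in the cross-covariance block. It equals $\zeta_c\ell(U^\circ)\ell'(V^\circ)$, where $U^\circ,V^\circ$ are the residuals of the two end functions in the regressions on their own sides, with terms affine in $B_c$ ignored.

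The factor $\ell'(V^\circ)$ contains $t_ft_{f'}$. We may therefore compute $\ell(U^\circ)$ with the right side deleted. In that model, $\zeta_c\ell(U^\circ)$ is the partial covariance $\Delta_L$ of the left end function and $h_c$, with $B_c$ among the regressors. The same reasoning applies on the right, so

$$\Delta=\Delta_L\Delta_R/\zeta_c.\tag{7}$$

Repeating this reduces the calculation to single cycles.

**Step 4: A single cycle.** Let the end functions be $u(X_c)$ and $u'(X_{c'})$. Here $u=g$ if $c=a$, and $u=h_c$ otherwise. Similarly, $u'$ is $y_b$ or $h_{c'}$. Let $\Pi$ project onto the regressors under the product measure. Then $\Pi u=\Pi u'=0$, and the unnormalized partial covariance is

$$\langle u',Nu\rangle-\big\langle u',N\Pi(I+\Pi N\Pi)^{-1}\Pi Nu\big\rangle.\tag{8}$$

The first term has top coefficient $\mathbf E[uy_c^2]\,\mathbf E[u'y_{c'}^2]$.

We show that the second term contributes nothing. Consider the nonempty edge set $S$ supplied by its rightmost factor $N$. It must be a proper subset of the cycle, because the leftmost $N$ also supplies an edge. So $S$ has at least two nodes of degree one.

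Each such node other than $c$ contributes a centered factor. If $c\ne a$ has degree one, its factor $h_cy_c$ is centered as well. The projection $\Pi$ annihilates any product of single-node functions with two centered factors.

The only remaining case is that $c=a$ and $S$ contains exactly one edge at $a$. The other edge at $a$ must then come from a different factor $N$. There it contributes a lone $y_a$, which integrates to zero because neither the regressors nor $u'$ depend on $X_a$.

Normalization does not alter the top coefficient. Indeed, the normalizing constant is $1+\prod_e t_e$, and (8) has no constant term.

By (7), the top coefficient for the whole chain is

$$\mathbf E[gy_a^2]\;\mathbf E[y_b^3]\prod_{j=1}^{k-1}\zeta_{c_j}\ne0.\qquad∎$$

**Corollary 3.7** *For $a,b$ as above, the block $K_{ab}$ vanishes throughout the interior of $\mathcal D$ if and only if $a$ is Gaussian, $b$ is Gaussian, or a categorical node separates them. Otherwise it is nonzero almost everywhere.*

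*Proof.* The coefficient of $B_b$ in the regression of $B_a$ is $-K_{aa}^{-1}K_{ab}$. Also, $\mathbf E_{a,\eta}B_a=\nabla\psi_a(\eta)$ is affine exactly when $a$ is Gaussian. Apply Theorem 3.6 to each coordinate of $B_a$. ∎

## 4 Estimator and Optimization Algorithm

Condition 1 of Theorem 3.6 is the only one that involves neither the graph nor the other nodes. It suggests keeping the regressors and replacing the response $B_a$ by an unbiased estimator of the natural parameter. If $\mathbf E_{a,\eta}g=\eta_i$, then (2) shows that the regression coefficients are exactly row $i$ of $J$. Section 5 shows that an approximately unbiased response is enough.

**Moments.** Let $i$ be a coordinate of node $a$, with a bounded response $g_i(X_a)$. Let $\bar b$ be $b$ with each coordinate clipped to $[-L,L]$. From $n$ independent samples, compute the empirical covariances

$$\hat\Sigma=\widehat{\mathbf{Cov}}[\bar b],\qquad \hat s_i=\widehat{\mathbf{Cov}}[\bar b,g_i].$$

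**Row Problem.** Estimate row $i$ of $J$ by solving

$$\text{minimize}\quad w^T\hat\Sigma w-2\hat s_i^Tw\qquad\text{subject to}\quad\|w\|_1\le\gamma,\quad w_j=0\ \text{ for } j\in a.\tag{9}$$

All rows share the same matrix $\hat\Sigma$.

**Algorithmic Complexity.** We run $k$ Frank–Wolfe steps on (9). For a convex objective with curvature constant $C_f$, the objective error is at most $2C_f/(k+2)$ [6]. Here $C_f\le8\gamma^2L^2$. Each step updates the gradient with one column of $\hat\Sigma$ and costs $O(d)$. Including the moments, all rows together cost $O((n+k)d^2)$ arithmetic operations.

## 5 Sparsistency

**Notation.** Let $T_a\subset\Omega_a$ be a closed subset of $\mathbf R^{m_a}$ containing $\eta_a(X)$ almost surely. We call node $a$ *identifiable* if the only finite signed measure $\mu$ on $T_a$ with $\int P_{a,\eta}\,\mu(d\eta)=0$ is $\mu=0$. This is the classical identifiability of mixtures [1, 23]. It holds in the following two cases.

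- *The law of $B_a$ has a support with nonempty interior.* The Laplace transform of $e^{-\psi_a}\mu$ then converges and vanishes on a ball, so $\mu=0$. This covers Gaussian, exponential, truncated continuous, and fixed-shape gamma nodes.
- *The support is $\{0,1,2,\dots\}$ and $T_a$ is bounded above.* All moments of $e^{-\psi_a}\mu$ in the bounded variable $e^\eta$ then vanish, so $\mu=0$. This covers Poisson and negative binomial nodes whose natural parameters are bounded above.

**Lemma 5.1** *Let $a$ be identifiable. For every coordinate $i$ of $a$ and every $\delta>0$, there is a bounded function $g_i$ such that*

$$|\mathbf E_{a,\eta}g_i-\eta_i|\le\delta(1+|\eta|^2)\qquad\text{for all }\eta\in T_a.$$

*Proof.* As $g$ ranges over bounded functions, the functions $\mathbf E_{a,\eta}g/(1+|\eta|^2)$ form a subspace of $C_0(T_a)$. If a finite signed measure $\mu$ annihilates this subspace, then $\mu/(1+|\eta|^2)$ has zero mixture. Identifiability gives $\mu=0$. By the Hahn–Banach and Riesz theorems, the subspace is dense. It therefore approximates $\eta_i/(1+|\eta|^2)$. ∎

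The response depends only on the node family, $T_a$, and $\delta$. It is fixed before seeing the data.

**Assumptions.** We require the following for every coordinate $i$ and every node $r$.

1. Bounded width: $|\theta_i|\le\gamma$, $\sum_j|J_{ij}|\le\gamma$, and $m_r\le m$.
2. Bounded fourth moments: $\mathbf E\,b_i(X)^4\le M^4$.
3. Nondegenerate conditionals: $\mathbf E\,\mathbf{Cov}[B_r\mid X_{\setminus r}]\succeq\kappa I$, with $\kappa>0$.

**Theorem 5.2** *Fix $\alpha>0$, the constants above, and a finite list of identifiable node families with their sets $T_a$. There are bounded responses and constants $L,k,C$, independent of $p$ and $G$, with the following property. If $n\ge C\log(2p/\varrho)$, then with probability at least $1-\varrho$,*

$$\max_j|\hat J_{ij}-J_{ij}|<\alpha/2$$

*for every coordinate $i$ of every node whose family is in the list.*

*If every nonzero block of $J$ has an entry of magnitude at least $\alpha$, thresholding at $\alpha/2$ recovers exactly the edges incident to these nodes. The other nodes may have any family.*

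*Proof.* Assumptions 1 and 2 give

$$\big\|1+|\eta_a(X)|^2\big\|_2\le C_1:=1+m\gamma^2(1+M)^2.$$

Apply Lemma 5.1 with $\delta=\alpha\sqrt\kappa/(8C_1)$. The bias $e=\mathbf E[g_i\mid X_{\setminus a}]-\eta_a(X)_i$ then satisfies $\|e\|_2\le\alpha\sqrt\kappa/8$.

Choose $\epsilon,\tau>0$ with

$$2(\gamma^2+2\gamma)\epsilon+\tau<\alpha^2\kappa/16.$$

Since $\|b_j-\bar b_j\|_2\le M^2/L$, a sufficiently large constant $L$ changes each relevant covariance by at most $\epsilon/2$. The clipped variables and the responses are bounded. Hoeffding's inequality and a union bound therefore show that, with the stated probability, $\hat\Sigma$ and all $\hat s_i$ are entrywise within $\epsilon$ of $\Sigma$ and $\mathbf{Cov}[b,g_i]$. Choose $k$ so that the optimization error is at most $\tau$.

Let $w^*$ be row $i$ of $J$, which is feasible in (9). For every feasible $w$, equation (2) gives

$$\mathbf{Var}(g_i-w^Tb)=\mathbf E\,\mathbf{Var}(g_i\mid X_{\setminus a})+\mathbf{Var}\big(e+(w^*-w)^Tb\big).$$

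Up to a constant independent of $w$, the left side is within $(\gamma^2+2\gamma)\epsilon$ of the objective in (9). For the computed solution $\hat w$, put $v=w^*-\hat w$. Comparing $\hat w$ with $w^*$ gives

$$\mathbf{Var}(e+v^Tb)<\mathbf{Var}(e)+\alpha^2\kappa/16.$$

By the triangle inequality,

$$\mathbf{Var}(v^Tb)^{1/2}<2\|e\|_2+\alpha\sqrt\kappa/4\le\alpha\sqrt\kappa/2.$$

For each node $t$, conditioning on $X_{\setminus t}$ and using Assumption 3 gives $\mathbf{Var}(v^Tb)\ge\kappa|v_t|^2$. Hence $|v_t|<\alpha/2$. ∎

The last step, from prediction error to coordinatewise error, is in the spirit of [11]. Lemma 5.1 is qualitative, so we do not claim that $C$ is polynomial in $1/\alpha$.

## 6 Examples

**Three Continuous Nodes.** Take a path $a,c,b$ with uniform base measures on $[-1,1]$ and $B_r(x)=x$. The graph has singleton separators and the potentials are bounded. At zero parameters the moment matrix is diagonal, so the incoherence condition of [18, 20] holds for all small parameters.

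Corollary 3.7 nevertheless gives $K_{ab}\ne0$ for almost all such parameters. An estimator converging to $K$, thresholded at a level tending to zero, eventually selects this non-edge. The two conclusions of [18, Theorem 5.2] therefore cannot both hold. Our Theorem 5.2 does apply to this model.

**The Diagonal Shift.** For a zero-field Ising path $a,c,b$ with both edge correlations equal to $t\ne0$, we have $K_{ab}=0$. Replacing $\Sigma$ by $\Sigma+\delta I$, as in [18], changes the corresponding cofactor to $t^2-(1+\delta)t^2\ne0$. The shift can thus destroy a zero created by a categorical separator.

**Mixed Tails.** Take a path $a,c,b$ with a standard normal middle node and both couplings equal to a small $t>0$. Let the end nodes be symmetric, with tails bounded by a Gaussian and fourth cumulants $\chi_a,\chi_b$.

Given $X_c=z$, the ends are independent, and the cubic terms of their means are $\chi_at^3z^3/6$ and $\chi_bt^3z^3/6$. Since $\mathbf E(z^3-3z)^2=6$ for a standard normal $z$, their partial covariance is

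$$\chi_a\chi_b\,t^6/6+O(t^8).$$

If $a$ is an Ising spin and $b$ is a nontrivial finite Gaussian scale mixture, this is negative, so $K_{ab}>0$. The model is attractive and totally positive. Some hypothesis on the node families is therefore necessary in Theorem 3.1.

## 7 Conclusion

We have described what a Gaussian surrogate retains from a heterogeneous Markov random field. For attractive super-Gaussian models, it preserves the sign and at least the strength of every interaction, on every graph. For general families, it preserves a missing edge within a component only at a Gaussian endpoint or across a categorical separator. Changing the response removes this limitation at every identifiable node, while still using only second-order statistics.

We have not proved the sign inequality when the functions $f_r$ are log-concave, or for the ferromagnetic Ising model. In those cases the walk weights are repulsive at repeated visits, and the renewal weights in (5) can be negative. We leave open whether $K\le-J$ off the diagonal holds there.
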